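# Integer Subspace Differential Privacy by Post-Processing

Claude

*Autonomous unpublished manuscript*

## Abstract

There are two standard ways to make private integer counts obey invariants. One takes unconstrained noisy measurements and repairs them, as the Census TopDown algorithm does. The other draws noise directly from the lattice of feasible perturbations, as the generalized Laplace and Gaussian mechanisms of Dharangutte, Gao, Gong and Yu do. We show that the second is a special case of the first, and determine the price. A single measurement, taken before the invariants are chosen, can be post-processed to have *exactly* the law of the generalized mechanism for every system of invariants. For the Gaussian mechanism, four times the concentrated privacy budget is necessary and sufficient. For the $\ell_1$ Laplace mechanism with parameter $\epsilon$, the necessary and sufficient budget is $2\operatorname{arccosh}(e^\epsilon)$. The Gaussian construction is an exact rounding theorem that holds on every lattice at every width. We also show that, at equal budgets, no post-processing of the usual measurements answers any linear query with smaller worst-case mean squared error than the generalized mechanisms.

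## 1 Introduction

**Motivation.** A statistical agency often has to publish integer counts in which certain sums, called *invariants*, are exact. TopDown (Abowd et al., 2022) adds independent noise to the counts and then finds a nearby feasible table. The resulting error distribution is hard to describe. Dharangutte et al. (2022) proposed *integer subspace differential privacy* as an alternative. Their mechanisms add Laplace or Gaussian noise restricted to the lattice of integer vectors that preserve the invariants. The error is unbiased, is independent of the data, and has an explicit law. They call the last property probabilistic transparency.

Measuring first has its own advantages. The measurement is private for all pairs of databases, whether or not they share the invariants. It can be taken cell by cell, and it can be reused when the invariants change. We therefore ask whether the two designs really differ. *Can the transparent mechanisms themselves be obtained by post-processing an unconstrained private measurement, and at what budget?*

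For real-valued Gaussian noise, orthogonal projection does this for free. On a lattice, rounding is nonlinear and need not produce a Gaussian law. It is not clear that any budget independent of the invariants suffices.

**Our contribution.** We answer the question exactly for the generalized Gaussian and the $\ell_1$ generalized Laplace mechanisms (Theorem 2). Both constructions use one three-step procedure, *midpoint rounding*. For the Gaussian mechanism, the measurement adds discrete Gaussian noise to the doubled counts. For the Laplace mechanism, it applies randomized response to the unary encoding of each count. The lower bounds cover all measurements, including those with correlated or non-additive noise.

Two consequences follow. Any number of releases, each with its own invariants and its exact prescribed law, can share one budget. Also, sampling errors in the post-processor cannot weaken the privacy of the measurement. Finally, we compare the accuracy of the two designs for each fixed system of invariants and each linear query (Theorem 8).

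**Related work.** Gong and Meng (2020) proposed imposing invariants by conditioning and compared it with projection in examples. Gao, Gong and Yu (2022) treat the real-valued case. Dharangutte et al. report empirically that their noise and projected geometric noise have similar magnitudes. Theorem 8 gives an inequality between the two.

Deriving one mechanism from another is the idea behind universal optimality for a single count (Ghosh, Roughgarden and Sundararajan, 2009), which fails for histograms (Brenner and Nissim, 2010). Hillebrand et al. (2026) derive Laplace and staircase noise exactly from geometric noise, coordinate by coordinate and without invariants.

The closest lattice results are the convolution theorems of Peikert (2010) and Genise et al. (2020). They produce approximately Gaussian outputs when the width exceeds the smoothing parameter of the lattice. We know of no earlier rounding theorem that is exact at all widths.

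We borrow several ideas:

- The last step of midpoint rounding is a data augmentation step (Tanner and Wong, 1987). We arrange it so that the confidential input cancels.
- The Gaussian sum-and-difference identity is central to Aggarwal et al. (2015) and Regev and Stephens-Davidowitz (2017). We also use two inequalities from the latter paper.
- Extending such inequalities to Gaussian scale mixtures follows Aizenman et al. (2021).
- Our Laplace lower bound uses the reduction to randomized response of Kairouz, Oh and Viswanath (2015).

## 2 Deriving a Mechanism from a Measurement

A database is a histogram $x\in\mathbb N^d$. A system of counting invariants is a family $\mathcal A$ of subsets of $[d]$, with incidence matrix $A$. Its lattice is $\Lambda_{\mathcal A}=\{z\in\mathbb Z^d:Az=0\}$. Knowing $Ax$ is the same as knowing the coset $x+\Lambda_{\mathcal A}$.

The generalized Laplace mechanism $M_{Lap,\mathcal A,\epsilon}$ and the generalized Gaussian mechanism $M_{G,\mathcal A,\sigma}$ output $x+Z$, where respectively
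$$
\Pr[Z=z]\propto e^{-\epsilon\|z\|_1}\qquad\text{and}\qquad \Pr[Z=z]\propto e^{-\|z\|_2^2/(2\sigma^2)},\qquad z\in\Lambda_{\mathcal A}.
$$
We write $D_{\Lambda,\sigma}$ for the second law on a lattice $\Lambda$.

A *measurement* $W$ is a randomized map on $\mathbb N^d$ with any output space. It is *$\beta$-DP* if $\Pr[W(x)\in E]\le e^{\beta\|x-x'\|_1}\Pr[W(x')\in E]$ for all $x,x',E$. It is *$\rho$-zCDP* if its Rényi divergences satisfy
$$
\mathrm D_\alpha\big(W(x)\,\|\,W(x')\big)\le\alpha\rho\|x-x'\|_2^2\qquad\text{for all }x,x'\text{ and }\alpha>1. \tag{1}
$$
This is the Euclidean-metric form of zero-concentrated privacy (Bun and Steinke, 2016). Continuous or discrete Gaussian noise with parameter $\sigma$ satisfies (1) with $\rho=1/(2\sigma^2)$ (Canonne, Kamath and Steinke, 2020).

**Definition 1.** A mechanism $M$ is *$\mathcal A$-derivable* from $W$ if there is a randomized map $\Phi$ such that $\Phi(W(x),Ax)$ has the law of $M(x)$ for every $x\in\mathbb N^d$.

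As in TopDown, the post-processor sees only the measurement and the values of the invariants.

**Theorem 2 (price of post-processing).** *Fix $\epsilon,\beta,\sigma,\rho'>0$, and let $\rho=1/(2\sigma^2)$.*

*(a) In every dimension there is a $\beta$-DP measurement from which $M_{Lap,\mathcal A,\epsilon}$ is $\mathcal A$-derivable for all $\mathcal A$ if and only if*
$$\beta\ge 2\operatorname{arccosh}(e^\epsilon).$$

*(b) In every dimension there is a $\rho'$-zCDP measurement from which $M_{G,\mathcal A,\sigma}$ is $\mathcal A$-derivable for all $\mathcal A$ if and only if*
$$\rho'\ge4\rho .$$
*This bound is necessary even if the measurement may be tailored to $\mathcal A$ and to the value of $Ax$.*

Sufficiency follows from Theorems 6 and 7. Necessity is proved in Appendix B, using full-rank systems whose sets have at most three cells.

The threshold in (a) is asymptotic to $\sqrt{8\epsilon}$ as $\epsilon\to0$, and equals $2\epsilon+\ln4-o(1)$ as $\epsilon\to\infty$. For the value $\epsilon=0.192$ in the county experiment of Dharangutte et al., it is about $1.28$.

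**Corollary 3 (many releases).** *For any $\mathcal A_1,\dots,\mathcal A_r$ there is a joint release $(Y_1,\dots,Y_r)$ in which $Y_j$ has the law of $M_{Lap,\mathcal A_j,\epsilon}(x)$. For every $J\subseteq[r]$, the tuple $(Y_j)_{j\in J}$ is $2\operatorname{arccosh}(e^\epsilon)$-DP on pairs of databases that agree on the invariants $\mathcal A_j$, $j\in J$. The Gaussian analogue holds with budget $4\rho$.*

To see this, derive all the releases from one measurement. On two such databases, the tuple is the same randomized function of that measurement. Composition of independent releases would give the budgets $|J|\epsilon$ and $|J|\rho$.

## 3 Generalized Laplace and Gaussian Mechanisms by Post-Processing

We first give a general rounding procedure, and then supply a measurement for each mechanism.

### 3.1 Midpoint rounding on lattice spaces

Let $\Lambda$ be a lattice. Suppose $W(x)$ is defined for all $x$ in a group containing $\Lambda$ (either $\mathbb Z^d$ or $\mathbb R^d$), with density $w_x$ relative to a fixed $\sigma$-finite measure.

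**Definition 4.** Let $B:\Lambda\to(0,1]$ be summable. We say $W$ *has midpoints with affinity $B$* if, for each $z\in\Lambda$, there is a randomized map $H_z$ such that for every $x$,
$$
H_z(W(x))\quad\text{has density}\quad \frac{\sqrt{w_x\,w_{x+z}}}{B(z)} .
$$

Thus $B(z)$ is the Bhattacharyya coefficient of $W(x)$ and $W(x+z)$. The map $H_z$ moves the measurement halfway towards $x+z$ without knowing $x$.

**Midpoint rounding.** The inputs are $R=W(x)$ and the coset $F=x+\Lambda$.

1. Independently of $R$, draw $Z\in\Lambda$ with $\Pr[Z=z]\propto B(z)$.
2. Draw $T=H_Z(R)$.
3. Output $Y\in F$ with $\Pr[Y=y\mid T]\propto\sqrt{w_y(T)}$.

**Proposition 5.** *Step 3 is almost surely well defined, and $\Pr[Y=x+z]\propto B(z)$ for $z\in\Lambda$.*

*Proof.* Put $C=\sum_{z\in\Lambda}B(z)$ and $N(t)=\sum_{y\in F}\sqrt{w_y(t)}$. The joint density of $(x+Z,T)$ at $(y,t)$ is
$$
\frac{B(y-x)}{C}\cdot\frac{\sqrt{w_x(t)w_y(t)}}{B(y-x)}=\frac{\sqrt{w_x(t)}\,\sqrt{w_y(t)}}{C}.
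$$
So $T$ has density $\sqrt{w_x}\,N/C$. Almost surely, then, $w_x(T)>0$ and $0<N(T)<\infty$. The factor $\sqrt{w_x(T)}$ cancels in the conditional law:
$$\Pr[x+Z=y\mid T]=\sqrt{w_y(T)}/N(T).$$
Hence $Y$ and $x+Z$ have the same law given $T$, and so the same law. ∎

### 3.2 Generalized Laplace mechanism

We need a measurement whose affinity is exactly geometric. For integers $a,j$, let $s_j(a)=1$ if $j\le a$, and $s_j(a)=-1$ otherwise. The *unary measurement* with parameter $\beta$ outputs independent signs $R_{ij}$, for $i\in[d]$ and $j\in\mathbb Z$, with
$$\Pr[R_{ij}=s_j(x_i)]=p:=e^\beta/(1+e^\beta).$$
If the counts are known to be at most $n$, only the signs with $1\le j\le n$ depend on the data. The post-processor can generate the others.

The map $H_z$ acts separately on each cell $i$ with $z_i\ne0$. For each residue class modulo $|z_i|$ it tosses a fair coin. On heads, it translates all the signs in that class by $z_i$ positions.

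**Theorem 6.** *The unary measurement is $\beta$-DP and has midpoints with affinity $\cosh(\beta/2)^{-\|z\|_1}$. If $\cosh(\beta/2)=e^\epsilon$, midpoint rounding therefore has exactly the law of $M_{Lap,\mathcal A,\epsilon}(x)$, for every $\mathcal A$ and $x$.*

The proof is in Appendix A.

### 3.3 Generalized Gaussian mechanism

Let $G$ have density proportional to $e^{-2\|g\|_2^2/\sigma^2}$, either on $\mathbb R^d$ or on the grid $\frac12\mathbb Z^d$, and put $W(x)=x+G$. The first choice is $N(0,\sigma^2I/4)$ noise. The second is equivalent to releasing $2x$ plus noise from $D_{\mathbb Z^d,\sigma}$, so it uses only integers. Both are $4\rho$-zCDP.

**Theorem 7.** *Draw $Z\sim D_{\Lambda_{\mathcal A},\sigma}$, and then draw $Y\in x+\Lambda_{\mathcal A}$ with*
$$
\Pr[Y=y\mid W(x),Z]\propto\exp\big(-\|W(x)+Z/2-y\|_2^2/\sigma^2\big).
$$
*Then $Y-x\sim D_{\Lambda_{\mathcal A},\sigma}$ exactly. For continuous $G$, the same holds for every lattice in $\mathbb R^d$ and every $\sigma>0$.*

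*Proof.* The parallelogram law gives
$$\|t-x\|_2^2+\|t-x-z\|_2^2=2\|t-x-z/2\|_2^2+\|z\|_2^2/2.$$
Therefore
$$\sqrt{w_x(t)w_{x+z}(t)}=e^{-\|z\|_2^2/(2\sigma^2)}\,w_x(t-z/2).$$
Translation by $z/2$ preserves both $\mathbb R^d$ and, for integer $z$, the grid $\frac12\mathbb Z^d$. So Definition 4 holds with $H_z(R)=R+z/2$ and $B(z)=e^{-\|z\|_2^2/(2\sigma^2)}$. Apply Proposition 5. ∎

### 3.4 Accuracy

The lower bounds in Theorem 2 concern the worst system of invariants. The next comparison holds for each system.

**Theorem 8 (accuracy).** *Fix $\mathcal A$.*

*(a) Let $g(z)$ be $e^{-\epsilon\|z\|_1}$ or $e^{-\|z\|_2^2/(2\sigma^2)}$. Let $G$ have density proportional to $g$ on $\mathbb Z^d$ or on $\mathbb R^d$, and let $Z$ have mass proportional to $g$ on $\Lambda_{\mathcal A}$. For every $u\in\mathbb R^d$ and every real-valued estimator $\phi$,*
$$
\sup_{x\in\mathbb N^d}\mathbb E\big(\phi(x+G,Ax)-\langle u,x\rangle\big)^2\ \ge\ \mathbb E\langle u,Z\rangle^2 .
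$$

*(b) From either measurement of Section 3.3 and $Ax$, one can form an unbiased real-valued estimate of $x$ that satisfies the invariants and has covariance exactly $\frac14\operatorname{Cov}(D_{\Lambda_{\mathcal A},\sigma})$.*

In (a), the estimator may be biased, randomized and tailored to $u$. The proof, in Appendix C, also gives the following for every lattice $\Lambda\subset\mathbb R^d$ and $G\sim N(0,\sigma^2I)$:
$$
\operatorname{Cov}(D_{\Lambda,\sigma})\ \preceq\ \mathbb E\operatorname{Cov}(G\mid G\bmod\Lambda)\ \preceq\ \tfrac14\operatorname{Cov}(D_{\Lambda,2\sigma}). \tag{2}
$$
The middle term is the optimal error matrix for estimating a lattice point in Gaussian noise. The left inequality is immediate from Regev and Stephens-Davidowitz (2017). The right inequality is a converse to it, valid in every direction.

## 4 Implementation

**Standard measurements.** A curator may already hold ordinary geometric or discrete Gaussian measurements. Midpoint rounding applies to these too.

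**Proposition 9.** *Fix $\mathcal A$.*

*(a) Suppose $W$ adds independent noise with mass proportional to $e^{-2\epsilon|t|}$ on $\mathbb Z$ to each cell. Then the additive mechanism with noise law proportional to*
$$e^{-\epsilon\|z\|_1}\prod_{i=1}^d\big(1+|z_i|\tanh\epsilon\big),\qquad z\in\Lambda_{\mathcal A},$$
*is $\mathcal A$-derivable from $W$. It is unbiased, and it is $\epsilon$-DP on pairs of databases with equal invariants.*

*(b) Suppose $W$ adds noise from $D_{\mathbb Z^d,s}$. For $r>0$, put*
$$\sigma^2=4(s^2+r^2),\qquad \tau^2=\frac{s^2r^2}{s^2+r^2},\qquad \eta=2\sum_{k\ge1}e^{-2\pi^2\tau^2k^2}.$$
*If $\eta<1$, some $\mathcal A$-derivable mechanism gives each output the same probability as $M_{G,\mathcal A,\sigma}$, up to a factor of at most $\big(\frac{1+\eta}{1-\eta}\big)^{d}$.*

The error in (b) does not depend on the invariants. For $s=r=2$, we have $\eta<1.5\times10^{-17}$.

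**Sampling.** Midpoint rounding takes two samples on the lattice, and we do not claim polynomial running time for general invariants. In Theorem 7 both are lattice Gaussians, with parameters $\sigma$ and $\sigma/\sqrt2$. Any sampler for shifted lattice Gaussians at those widths can be used.

An inexact sampler, such as a Markov chain stopped early, can weaken the privacy of a direct implementation. Here the sampler sees only $W(x)$ and $Ax$, provided its starting point is computed from them. The budget of $W$ therefore remains valid on databases with equal invariants, however poorly the chain mixes. Sampling error affects only the law of the output.

## 5 Discussion and Future Work

Post-processing is compatible with exact probabilistic transparency, and Theorem 2 gives its cost. The cost is a constant factor for Gaussian noise. For Laplace noise, the ratio of the budgets is unbounded as $\epsilon\to0$.

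We have not determined the price of the $\ell_2$ generalized Laplace mechanism. Nor do we know the least budget at which the ordinary geometric measurement yields the $\ell_1$ mechanism exactly. Nonnegativity constraints are also open, since Step 1 relies on the translation invariance of the feasible set.

## References

- Abowd, J. M., et al. (2022). The 2020 Census Disclosure Avoidance System TopDown Algorithm. *Harvard Data Science Review*.
- Aggarwal, D., Dadush, D., Regev, O., and Stephens-Davidowitz, N. (2015). Solving the shortest vector problem in $2^n$ time using discrete Gaussian sampling. *STOC*.
- Aizenman, M., Harel, M., Peled, R., and Shapiro, J. (2021). Depinning in integer-restricted Gaussian fields and BKT phases of two-component spin models. Preprint.
- Brenner, H. and Nissim, K. (2010). Impossibility of differentially private universally optimal mechanisms. *FOCS*.
- Bun, M. and Steinke, T. (2016). Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*.
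- Canonne, C., Kamath, G., and Steinke, T. (2020). The discrete Gaussian for differential privacy. *NeurIPS*.
- Dharangutte, P., Gao, J., Gong, R., and Yu, F.-Y. (2022). Integer subspace differential privacy. arXiv:2212.00936.
- Gao, J., Gong, R., and Yu, F.-Y. (2022). Subspace differential privacy. *AAAI*.
- Genise, N., Micciancio, D., Peikert, C., and Walter, M. (2020). Improved discrete Gaussian and subgaussian analysis for lattice cryptography. *PKC*.
- Ghosh, A., Roughgarden, T., and Sundararajan, M. (2009). Universally utility-maximizing privacy mechanisms. *STOC*.
- Gong, R. and Meng, X.-L. (2020). Congenial differential privacy under mandated disclosure. *FODS*.
- Hillebrand, Q., Imola, J., Pagh, R., and Sejer, S. (2026). Privacy by postprocessing the discrete Laplace mechanism. arXiv:2605.06502.
- Kairouz, P., Oh, S., and Viswanath, P. (2015). The composition theorem for differential privacy. *ICML*.
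- Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities I. *Journal of Multivariate Analysis*, 10.
- Peikert, C. (2010). An efficient and parallel Gaussian sampler for lattices. *CRYPTO*.
- Regev, O. and Stephens-Davidowitz, N. (2017). An inequality for Gaussians on lattices. *SIAM Journal on Discrete Mathematics*, 31.
- Tanner, M. and Wong, W. H. (1987). The calculation of posterior distributions by data augmentation. *Journal of the American Statistical Association*, 82.

## A Proofs for the Constructions

**Proof of Theorem 6.** The measurement and the maps $H_z$ act independently on the cells, so it suffices to treat one cell. Let $P_a$ be the law of its signs when the count is $a$.

The laws $P_a$ and $P_{a-1}$ differ only at position $a$, and $dP_a/dP_{a-1}(t)=e^{\beta t_a}$. This proves $\beta$-DP. It also gives the densities relative to $P_0$:
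$$w_a(t)=e^{\beta S_t(a)},\qquad S_t(0)=0,\qquad S_t(a)-S_t(a-1)=t_a .$$

For $z=0$, the identity map works. Fix $z\ne0$. The sequences $s_j(a)$ and $s_j(a+z)$ differ exactly on an interval $I$ of $|z|$ consecutive integers. The measure $\sqrt{w_aw_{a+z}}\,dP_0$ is a product over positions. Outside $I$, its factors are those of $P_a$. Inside $I$, each factor gives both signs the mass
$$\sqrt{p(1-p)}=\frac1{2\cosh(\beta/2)}.$$
Its total mass is therefore $\cosh(\beta/2)^{-|z|}$. After normalization, it is $P_a$ with the signs in $I$ replaced by independent uniform signs.

We show that $T=H_z(R)$ has this law when $R\sim P_a$. Let $c_{[j]}\in\{0,1\}$ be the coin for the residue class of $j$, so that $T_j=R_{j-c_{[j]}z}$. The map $j\mapsto j-c_{[j]}z$ is a bijection of $\mathbb Z$. Given the coins, the $T_j$ are thus independent, and $T_j$ equals $s_j(a+c_{[j]}z)$ with probability $p$.

Outside $I$, this conditional law does not depend on the coins. The interval $I$ contains exactly one member of each residue class, so its positions have independent coins. Averaging over the coins makes the signs in $I$ uniform, mutually independent, and independent of the rest. Definition 4 holds, and Proposition 5 finishes the proof. ∎

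**Proof of Proposition 9.** (a) Again consider one cell. Let $a=e^{-2\epsilon}$, so $w_0(t)=\tanh(\epsilon)\,a^{|t|}$. By symmetry take $z\ge1$, and let $\delta(t)$ be the distance from $t$ to $[0,z]$. Then
$$\sqrt{w_0(t)w_z(t)}=\tanh(\epsilon)\,e^{-\epsilon z}a^{\delta(t)}.$$
Since $\sum_ta^{\delta(t)}=z+\coth\epsilon$, the affinity is $B(z)=e^{-\epsilon z}(1+z\tanh\epsilon)$.

Let $H_z$ add an independent integer from $\{0,\dots,z\}$, chosen with weight $1$ at each endpoint and weight $1-a$ at each interior point. Summing geometric series gives
$$
a^{|t|}+a^{|t-z|}+(1-a)\sum_{k=1}^{z-1}a^{|t-k|}=(1+a)\,a^{\delta(t)} .
$$
So Definition 4 holds, and Proposition 5 gives the stated law. This law is symmetric, hence unbiased. Also, $B(z)$ is proportional to $\sum_te^{-\epsilon|t|}e^{-\epsilon|t-z|}$, so $B(z\pm1)\le e^\epsilon B(z)$. This gives the privacy claim.

(b) To each coordinate add independent noise with mass proportional to $e^{-t^2/(2r^2)}$ on $\frac12\mathbb Z$. By completing the square, the total noise in a coordinate has mass at $t\in\frac12\mathbb Z$ proportional to
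$$
e^{-2t^2/\sigma^2}\sum_{k\in\mathbb Z}e^{-(k-c_t)^2/(2\tau^2)},\qquad c_t=\frac{s^2t}{s^2+r^2}.
$$
By Poisson summation, the sum lies in $\sqrt{2\pi}\,\tau\,[1-\eta,1+\eta]$. The noise vector therefore has the law of the grid noise in Section 3.3, up to the stated pointwise factor. The randomized map of Theorem 7 preserves that factor. ∎

## B Proofs of the Lower Bounds

Define the *overlap* of two laws by
$$\omega(P,Q)=\int\min(dP,dQ)=\inf_E\,\big[P(E)+Q(E^c)\big].$$
Applying the same randomized map to both laws cannot decrease it. Suppose $M(x)=x+Z$ is $\mathcal A$-derivable from $W$, and $x\ne x'$ satisfy $Ax=Ax'$. Taking $E=\{y:y\neq x\}$ gives
$$
\omega(W(x),W(x'))\le\omega(M(x),M(x'))\le2\Pr[Z\ne0]. \tag{3}
$$

**Necessity in Theorem 2(a).** Let $n$ be even and $d=n+2$. For $\xi\in\{0,1\}^n$, put $x_\xi=(\xi,0,1)$ and $x'_\xi=\mathbf 1-x_\xi$. Choose a spanning tree of the complete bipartite graph between the zeros and the ones of $x_\xi$, and let $\mathcal A_\xi$ be its edge set.

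Each invariant forces opposite noise values at the two ends of an edge. The lattice is therefore generated by $x'_\xi-x_\xi\in\{\pm1\}^d$, and $\Pr[Z\ne0]\le2e^{-\epsilon d}$. By (3),
$$
\omega(W(x_\xi),W(x'_\xi))\le4e^{-\epsilon d}\qquad\text{for every }\xi. \tag{4}
$$

We now bound the average overlap from below. Take densities $w_x$ relative to the law of $W(0)$. For almost every $t$, they are positive and satisfy $w_x(t)\le e^{\beta\|x-x'\|_1}w_{x'}(t)$ for all $x,x'\in\{0,1\}^d$. Fix such a $t$ and put
$$
f(t)=\sum_\xi w_{x_\xi}(t),\qquad \tilde f(t)=\sum_\xi w_{x'_\xi}(t),\qquad P(\xi)=\frac{w_{x_\xi}(t)}{f(t)},\qquad Q(\xi)=\frac{w_{x'_\xi}(t)}{\tilde f(t)} .
$$
Comparing $(\xi,1,0)$ with $(\xi,0,1)$ shows that $\tilde f(t)\ge e^{-2\beta}f(t)$.

Flipping one bit changes $P$ or $Q$ by a factor of at most $e^\beta$. So, given any prefix $h$, the conditional laws $P_h,Q_h$ of the next bit have their masses in $[1-p,p]$, where $p=e^\beta/(1+e^\beta)$. It follows that
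$$
\kappa_{h,1}=\frac{pP_h-(1-p)Q_h}{2p-1},\qquad\kappa_{h,0}=\frac{pQ_h-(1-p)P_h}{2p-1}
$$
are probability laws on $\{0,1\}$.

Given bits $b_1,\dots,b_n$, generate $\xi$ sequentially, drawing $\xi_i$ from $\kappa_{h,b_i}$ with $h=(\xi_1,\dots,\xi_{i-1})$. Independent Bernoulli$(p)$ bits produce $P$, and independent Bernoulli$(1-p)$ bits produce $Q$. Hence $\omega(P,Q)$ is at least the overlap of these two product laws. Counting only the strings with $n/2$ ones,
$$
\omega(P,Q)\ge\binom n{n/2}\big(p(1-p)\big)^{n/2}\ge\frac{\cosh(\beta/2)^{-n}}{n+1}.
$$
Consequently,
$$
\sum_\xi\min\big(w_{x_\xi}(t),w_{x'_\xi}(t)\big)\ge e^{-2\beta}f(t)\,\frac{\cosh(\beta/2)^{-n}}{n+1}.
$$
Integrate over $t$, noting that $\int f=2^n$, and apply (4):
$$
\frac{e^{-2\beta}\cosh(\beta/2)^{-n}}{n+1}\le4e^{-\epsilon(n+2)} .
$$
Taking $n$-th roots and letting $n\to\infty$ gives $\cosh(\beta/2)\ge e^\epsilon$. ∎

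**Necessity in Theorem 2(b).** Let $d=n+3$. Take the invariants $\{n+1,n+3\}$, $\{n+2,n+3\}$, and $\{i,n+1,n+2\}$ for $i\le n$. Their lattice is generated by
$$v=(2,\dots,2,-1,-1,1).$$
Since $\|v\|_2^2=4n+3$, we have $\Pr[Z\ne0]=O(e^{-4\rho n})$.

Put $x=(0,\dots,0,1,1,0)$, $x'=x+v$ and $m=(1,\dots,1,1,1,0)$. All three lie in $\mathbb N^d$, with $\|m-x\|_2^2=n$ and $\|m-x'\|_2^2=n+3$.

For $\alpha>1$, Hölder's inequality gives
$$Q(E)\ge P(E)^{\alpha/(\alpha-1)}e^{-\mathrm D_\alpha(P\|Q)}.$$
For every event $E$, the law of $W(m)$ gives mass at least $1/2$ to $E$ or to $E^c$. Compare it with $W(x)$ in the first case and with $W(x')$ in the second. By (1),
$$
\omega(W(x),W(x'))\ge2^{-\alpha/(\alpha-1)}e^{-\alpha\rho'(n+3)} .
$$
Combining this with (3) and letting $n\to\infty$ gives $\alpha\rho'\ge4\rho$. Now let $\alpha\downarrow1$. In each dimension we used only one system $\mathcal A$ and one value of $Ax$, which proves the last assertion of the theorem. ∎

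**Approximate derivation.** Suppose $W$ applies one fixed channel independently to each cell, with a budget below the threshold. Then even approximate derivation fails.

The proofs above give pairs of databases whose measurement overlap $\omega_n$ satisfies $\omega_n/\pi_n\to\infty$, where $\pi_n=\Pr[Z\ne0]$. Take $N=\lceil(\omega_n\pi_n)^{-1/2}\rceil$ disjoint copies of the instance. In each copy, choose one of the two databases uniformly and independently. The target mechanism returns its input with probability at least $1-N\pi_n\to1$. Any post-processor does so with probability at most $(1-\omega_n/2)^N\to0$. The worst-case total variation distance thus tends to $1$.

## C Proofs for Accuracy

We use two published results.

**Gaussian inequalities** (Regev and Stephens-Davidowitz, 2017). Let $Z$ and $Z_c$ have mass proportional to $e^{-\|z\|_2^2/2}$ on a lattice $\Lambda$ and on a coset $c+\Lambda$, respectively. Then for all vectors $u,u'$,
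$$
\operatorname{Cov}(Z_c)\succeq\operatorname{Cov}(Z),\qquad\operatorname{Cov}\big(\langle u,Z\rangle^2,\langle u',Z\rangle^2\big)\ge0. \tag{5}
$$
By a linear change of variables, (5) holds with any positive definite quadratic form in the exponent. Lattices of lower rank are covered by projecting onto their span.

**FKG inequality** (Karlin and Rinott, 1980). Let $\pi$ be a smooth positive probability density on $(0,\infty)^d$ with $\partial_i\partial_j\log\pi\ge0$ for $i\ne j$. Then $\int fh\,d\pi\ge\int f\,d\pi\int h\,d\pi$ for all nonnegative, coordinatewise nondecreasing $f,h$.

**Lemma 10.** *Let $g$ be either weight in Theorem 8(a). Let $V(c)$ be the variance of $\langle u,z\rangle$ under the law proportional to $g$ on $c+\Lambda$. Then $V(c)\ge V(0)$ for all $c\in\mathbb R^d$.*

*Proof.* The Gaussian case is (5). For the Laplace weight, use
$$
e^{-\epsilon|t|}=\int_0^\infty e^{-t^2/(2v)}\lambda(v)\,dv,\qquad\lambda(v)=\frac{\epsilon\,e^{-\epsilon^2v/2}}{\sqrt{2\pi v}} .
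$$
For $v\in(0,\infty)^d$, let $\Theta_c(v)=\sum_{z\in c+\Lambda}\exp\big(-\sum_iz_i^2/(2v_i)\big)$, and let $\mathbb E_{c,v}$ denote expectation under the corresponding Gaussian law. The Laplace law on $c+\Lambda$ is the mixture of these laws with mixing density
$$\pi_c(v)\propto\Theta_c(v)\prod_i\lambda(v_i).$$

Put $h(v)=\mathbb E_{0,v}\langle u,z\rangle^2$. Differentiating, and using (5) together with $\mathbb E_{0,v}z=0$, gives
$$
\partial_i\log\frac{\Theta_c}{\Theta_0}=\frac{\mathbb E_{c,v}z_i^2-\mathbb E_{0,v}z_i^2}{2v_i^2}\ge0,\qquad
\partial_ih=\frac{\operatorname{Cov}_{0,v}(\langle u,z\rangle^2,z_i^2)}{2v_i^2}\ge0,
$$
$$
\partial_i\partial_j\log\pi_0=\frac{\operatorname{Cov}_{0,v}(z_i^2,z_j^2)}{4v_i^2v_j^2}\ge0\qquad(i\ne j).
$$
So $h$ and $\pi_c/\pi_0$ are nondecreasing, and FKG applies to $\pi_0$. The law of total variance, (5) and FKG give, in that order,
$$
V(c)\ge\int\operatorname{Var}_{c,v}\langle u,z\rangle\,d\pi_c\ge\int h\,d\pi_c\ge\int h\,d\pi_0=V(0).\qquad∎
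$$

**Proof of Theorem 8(a).** Write $\Lambda=\Lambda_{\mathcal A}$, and normalize $g$ to be the density of $G$. In the discrete case, integrals below are sums.

Fix a basis of $\Lambda$. Let $Q_N$ be the set of lattice points whose coefficients lie in $[-N,N]$, and choose $x_0$ with $x_0+Q_N\subseteq\mathbb N^d$. All these databases have the same invariants. The worst-case risk is at least the Bayes risk for the uniform prior on them, which is
$$
\frac1{|Q_N|}\int\min_{a\in\mathbb R}\sum_{x\in x_0+Q_N}g(t-x)\big(a-\langle u,x\rangle\big)^2\,dt .
$$

Write $t=x_0+\ell+c$, with $\ell\in\Lambda$ and $c$ in a fundamental domain $\mathcal F$ for $\Lambda$. Fix $K<N$. If $\ell\in Q_{N-K}$, the sum includes every $x=x_0+\ell-z$ with $z\in Q_K$. After a change of the variable $a$, the minimum is then at least
$$J_K(c)=\min_{a}\sum_{z\in Q_K}g(c+z)\big(a-\langle u,z\rangle\big)^2 .$$
Since $|Q_{N-K}|/|Q_N|\to1$ as $N\to\infty$, the worst-case risk is at least $\int_{\mathcal F}J_K$.

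As $K\to\infty$, $J_K(c)$ increases to $V(c)\sum_{z\in\Lambda}g(c+z)$. By monotone convergence and Lemma 10, the risk is at least
$$V(0)\int_{\mathcal F}\sum_{z\in\Lambda}g(c+z)\,dc=V(0)=\mathbb E\langle u,Z\rangle^2.\qquad∎$$

**Proof of Theorem 8(b) and of (2).** Let $G$ be the noise of Section 3.3, and draw $Z\sim D_{\Lambda,\sigma}$ independently. Put $U=G+Z/2$ and $U'=G-Z/2$. The pair $(U,U')$ ranges over the pairs in $\mathbb R^d$, or in $\frac12\mathbb Z^d$, that are congruent modulo $\Lambda$. Its density is proportional to
$$
e^{-2\|G\|_2^2/\sigma^2-\|Z\|_2^2/(2\sigma^2)}=e^{-\|U\|_2^2/\sigma^2}\,e^{-\|U'\|_2^2/\sigma^2}.
$$
Given their common coset $\mathcal C$, the vectors $U$ and $U'$ are therefore independent and identically distributed. Let $\mu(\mathcal C)$ and $S(\mathcal C)$ be their conditional mean and covariance.

The post-processor knows $\mathcal C=W(x)+Z/2-(x+\Lambda)$, so it can output $\hat x=W(x)-\mu(\mathcal C)$. The error is
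$$\hat x-x=\tfrac12(U+U')-\mu(\mathcal C).$$
It lies in the span of $\Lambda$, has mean zero, and has covariance $\frac12\mathbb E\,S(\mathcal C)$. On the other hand, $\operatorname{Cov}(Z)=\operatorname{Cov}(U-U')=2\,\mathbb E\,S(\mathcal C)$. This proves (b).

For continuous $G$, the argument applies to every lattice. The vector $\mu(\mathcal C)$ is a function of $G\bmod\Lambda$ and the independent vector $Z$. Conditional expectation minimizes the error matrix, so
$$\mathbb E\operatorname{Cov}(G\mid G\bmod\Lambda)\preceq\operatorname{Cov}\big(G-\mu(\mathcal C)\big)=\tfrac14\operatorname{Cov}(D_{\Lambda,\sigma}).$$
Here $G\sim N(0,\sigma^2I/4)$, and replacing $\sigma$ by $2\sigma$ gives the right inequality in (2). The left inequality follows by averaging the first part of (5) over cosets. ∎
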